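# When Prior Domain Knowledge Must Guide the Sampling: A Sharp Smoothness Threshold for Variance-Efficient Learning with RBF Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller, Thorpe, and Topcu learn dynamics with a Gaussian process centered on an imperfect prior model. Their consistency guarantee assumes a finite state-action space and one sample of above-average variance per episode. We determine how far it extends to a cube of dimension $d\ge2$, for the standard posterior mean with a fixed RBF kernel, Gaussian noise, and constant or power-law regularization. Call a sampler *efficient* if its maximum predictive variance is optimal up to powers of $\log n$. The above-average condition implies efficiency. For every efficient sampler that ignores the prior model and every $s>0$, we construct a prior, arbitrarily close to the true dynamics in $C^s$, for which the uniform error is almost surely at least $(\log n)^{(d-1)/2-s-o(1)}$ along a subsequence. The learned model can thus diverge whenever $s<(d-1)/2$. A sampler that ignores the prior and resets before every transition attains this exponent. In contrast, given episodic resets and the noise level, an efficient sampler guided by the discrepancy between data and model has error at most $(\log n)^{-s+o(1)}$ for every $s>0$. No sampler gives this posterior mean a better worst-case exponent.

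## I. Introduction

A prior model of a dynamical system can enter a learning algorithm in two places: in the estimate, and in the rule that collects the data. Miller, Thorpe, and Topcu [1] argue that it should enter both. They center a Gaussian process (GP) on the prior model and steer toward regions of high discrepancy. Their analysis, however, uses neither the prior nor the discrepancy. It shows that the predictive variance vanishes on a finite state-action space if every episode visits a point of above-average variance, and it deduces consistency from this.

We show that no argument based on this condition alone extends to a continuous space unless the error of the prior has at least $(d-1)/2$ derivatives, where $d$ is the state-action dimension. Below that threshold, *every* sampler that satisfies the condition and ignores the prior yields a divergent model for some prior. For the half-cheetah dimension $d=24$ used in [1], eleven continuous derivatives do not suffice. Sampling by discrepancy removes the threshold.

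The obstruction is amplification of the part of the prior's error that the kernel cannot represent. General bounds on such amplification scale with the square root of the dimension or of the information gain [2], [3]. For the RBF kernel this gives $(\log n)^{(d+1)/2}$ [4]. The closest work is by Maran and Szepesvári [5], [6], who identify the Lebesgue constant as the amplification factor under random design. They bound it by a logarithm to the power $2d-1$ for Fourier-diagonal product kernels with monotone spectra, a class not known to include the ordinary RBF kernel. Their kernel lower bound concerns a specially constructed kernel.

Vazquez and Bect [7] connect the Lebesgue constants of kriging to consistency. Uniform convergence of RBF regression is known for independent samples and Sobolev targets of high order [8], and for shrinking bandwidths [9]. Takeno et al. [10] analyze an above-average constraint for well-specified models. None of these works gives a lower bound for the RBF kernel that holds across sampling rules.

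Our main contribution is a pair of matching rates for the RBF posterior mean on a cube, when the error of the prior lies in $C^s$. Both are sharp up to powers of $\log\log n$.

- Among efficient samplers that ignore the prior, the best worst-case error is $(\log n)^{(d-1)/2-s}$. The lower bound holds along a subsequence and allows arbitrary adaptation to the observations (Theorem 1). The upper bound uses a reset before every transition (Theorem 2).
- Among all samplers, it is $(\log n)^{-s}$ (Theorems 3 and 4). The upper bound holds at all large $n$, for any fixed episode length, given resets and the noise level.

Two ideas are borrowed from classical analysis. Averaging an operator over translations is the Faber–Marcinkiewicz–Berman argument [11]. The exponent $(d-1)/2$ is that of Lebesgue constants of Fourier sums over curved regions, and we adapt the lower and upper bound methods of Yudin surveyed in [12]. Our observation is that efficiency forces the RBF posterior to cut off frequencies along a slightly curved surface, whatever the design. The positive result is in the spirit of Lawson's reweighting algorithm [13], with the added difficulty that collected samples cannot be discarded.

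Section II fixes the setting. Section III treats samplers that ignore the prior, and Section IV treats samplers that use it.

## II. Preliminaries & Problem Statement

### A. Problem Statement

Let $\mathcal X=[-1,1]^{d_x}$, $\mathcal U=[-1,1]^{d_u}$, and $\mathcal Z=\mathcal X\times\mathcal U=[-1,1]^d$ with $d\ge2$. At step $i$ the learner visits $z_i=(x_i,u_i)$ and observes
$$y_i=f(z_i)+w_i,\qquad w_i\sim\mathcal N(0,\varsigma^2I),\quad \varsigma>0,$$
where $w_i$ is independent of $z_i$ and the past. An episode has a fixed number $N$ of steps. The learner chooses its first state, and each later state is the point of $\mathcal X$ nearest to the preceding observation. Our lower bounds do not use this structure and hold even if every $z_i$ is chosen freely.

The dynamics $f$ and the prior model $p_0$ are continuous. We call $g=f-p_0$ the *prior error*. The space $C^s$ is the usual Hölder space on $\mathcal Z$, meaning $s$ continuous derivatives when $s$ is an integer.

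We use the kernel $k(z,z')=e^{-\gamma|z-z'|^2}$ and the regularization $\lambda_n=\lambda_1n^{-a}$, with $\gamma,\lambda_1>0$ and $a\ge0$ fixed. The schedule of [1] has $a=2$. Write
$$t=\lambda_n/n,\qquad \ell=\log n,\qquad m=\ell/\log\ell,$$
so that $m\log m\sim\ell$ and $\log(1/t)\sim(1+a)\ell$.

Positive constants $c,C$ may depend on the fixed parameters but not on $n$, and all estimates are for large $n$. *Eventually* means almost surely for all sufficiently large $n$. The symbol $\eta_n$ denotes a sequence that decays faster than every power of $n$.

### B. Gaussian Processes

Let $H$ be the reproducing kernel Hilbert space of $k$. Put
$$\langle v,h\rangle_n=\frac1n\sum_{i\le n}v_ih(z_i),\qquad [h]_n^2=\|h\|_n^2+t\|h\|_k^2,$$
where a function is identified with its vector of sampled values. The ridge fit $S_nv\in H$ is defined by
$$\langle S_nv,h\rangle_n+t\langle S_nv,h\rangle_k=\langle v,h\rangle_n\qquad(h\in H).\tag{1}$$
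The GP with prior mean $p_0$ has predictive mean and standard deviation
$$\mu_n=p_0+S_n(g+w),\qquad \sigma_n(z)=\sqrt t\,\max_{[h]_n\le1}|h(z)|.\tag{2}$$
These are the standard formulas of [1, §II-B]. We do not analyze the variant in [1, §III] that refits old observations around the previous mean.

Testing (1) against $S_nv$ and against $h-S_nh$ gives $[S_nv]_n\le\|v\|_n$ and $[h-S_nh]_n\le\sqrt t\|h\|_k$. Hence $\|S_nv\|_k\le\|v\|_n/\sqrt t$ for every design. If $\max_z\sigma_n(z)\le K\sqrt t$, then also
$$\|h\|_\infty\le K[h]_n,\qquad \|S_nv\|_\infty\le K\|v\|_n,\qquad \|h-S_nh\|_\infty\le K\sqrt t\|h\|_k.\tag{3}$$
The *Lebesgue constant* $\Lambda_n$ is the norm of $S_n$ on $C(\mathcal Z)$. We work with one output coordinate, except in Theorem 3, where squares are summed over coordinates.

Let $\omega(z)=e^{-\gamma|z|^2}$. By [14], $H$ consists of the functions $h=\omega\sum_\alpha a_\alpha z^\alpha$ with
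$$\|h\|_k^2=\sum_\alpha a_\alpha^2\,\alpha!\,(2\gamma)^{-|\alpha|}<\infty.$$
Let $T_\alpha(z)=\prod_iT_{\alpha_i}(z_i)$ be the Chebyshev polynomials. Let $\nu$ be the law of $\cos\Theta$, taken coordinatewise, for $\Theta$ uniform on $[0,2\pi]^d$. Define
$$v_j=j!\,(2/\gamma)^j,\qquad v_\alpha=\prod_iv_{\alpha_i}.$$

**Lemma 1.** *For all $\alpha$ and all $h\in H$,*
$$\|\omega T_\alpha\|_k\le C\sqrt{v_\alpha},\qquad \Big|\int\frac h\omega\,T_\alpha\,d\nu\Big|\le\frac{C\|h\|_k}{\sqrt{v_\alpha}}.$$

*Proof.* Both the norm of the function and the norm of the functional factor over coordinates, so it suffices to treat one variable. The coefficient of $x^{j-2i}$ in $T_j$ has modulus at most $2^{j-2i}\binom{j-i}{i}$. Since $(j-i)!^2\le j!\,(j-2i)!$,
$$\|\omega T_j\|_k^2\le v_j\sum_i\frac{(\gamma/2)^{2i}}{i!^2}.$$
Next, $\int x^{j+2i}T_j\,d\nu=2^{-j-2i}\binom{j+2i}{i}$ for $i\ge0$, and all other monomials are orthogonal to $T_j$. The squared norm of the functional is therefore
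$$\frac1{v_j}\sum_i\frac{(\gamma/2)^{2i}}{i!^2}\cdot\frac{j!\,(j+2i)!}{(j+i)!^2}.$$
The last fraction is at most $\binom{2i}{i}\le4^i$. ∎

We use three classical facts [11], [15]. A univariate polynomial of degree at most $M$ that is bounded by one on $[-1,1]$ satisfies there $|P'|\le M^2$ (Markov) and $|P^{(j)}(x)|\le C_jM^j(1-x^2)^{-j/2}$ (Bernstein). Every $u\in C^s(\mathcal Z)$ is uniformly within $CM^{-s}\|u\|_{C^s}$ of a polynomial of total degree at most $M$ (Jackson).

Set $q=\lceil s\rceil$ and $B(z)=\prod_i(1-z_i^2)^q$. If $P$ has degree at most $M$ in each variable, then
$$\|\omega BP\|_{C^s}\le CM^s\|P\|_\infty.\tag{4}$$
For integer orders up to $q$, this follows from Bernstein's inequality and the Leibniz rule. Interpolating between consecutive orders gives the general case.

**Lemma 2.**

*(a) Every $h\in H$ equals $\omega P+e$ with $\deg P<\ell$ and $\|e\|_{C^1}\le\eta_n\|h\|_k$. Moreover, $\|h\|_{C^1}\le C\ell^2\|h\|_\infty+\eta_n\|h\|_k$.*

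*(b) There is a partition of $\mathcal Z$ into $O(\ell^{2d})$ congruent cubes with the following property. If a probability measure $\xi$ gives each cube mass at least $c\ell^{-2d}$, then $\|h\|_\infty\le C\ell^d\|h\|_{L^2(\xi)}+\eta_n\|h\|_k$ for all $h\in H$.*

*(c) For $g\in C^s$, there is $h\in H$ with $\|g-h\|_\infty\le Cm^{-s}\|g\|_{C^s}$ and $\sqrt t\|h\|_k\le n^{-1/4}\|g\|_{C^s}$.*

*Proof.* (a) Truncate the power series of $h/\omega$. By Cauchy–Schwarz,
$$\|e\|_{C^1}^2\le C\|h\|_k^2\sum_{j\ge\ell}j^2(2\gamma d)^j/j!.$$
Then apply Markov's inequality to $P$.

(b) Take the side length to be a small multiple of $\ell^{-2}$. By (a), $|h|\ge\|h\|_\infty/2-\eta_n\|h\|_k$ on a cube containing a maximizer of $|h|$.

(c) Take $h=\omega P$, where $P$ is a Jackson approximant of $g/\omega$ of degree at most $m/4$. It has $O(m^d)$ Chebyshev coefficients, each of size at most $C\|g\|_{C^s}$, and $v_\alpha\le n^{1/4+o(1)}$ for each of them. Lemma 1 gives $\|h\|_k\le n^{1/8+o(1)}\|g\|_{C^s}$, while $t\le C/n$. ∎

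### C. Efficient Sampling in the GP Setting

Using a multiple of $k(z,\cdot)$ in (2) shows that $\sigma_n^2\ge t/(1+t)$ for every design. We study samplers that nearly attain this bound.

**Definition 1.** Fix $f$. A sampler is *efficient* if, for some constant $\kappa$, eventually $\max_z\sigma_n(z)\le\ell^\kappa\sqrt t$. It is *prior-blind* if the law of $(z_i,y_i)_{i\ge1}$ does not depend on $p_0$.

A prior-blind sampler may be randomized and may adapt to all past observations. Let $\rho$ be the uniform distribution on $\mathcal Z$. Condition (i) below is Assumption 4 of [1], with the average taken over the cube. Its analysis begins with the information-gain argument of [4], [10].

**Lemma 3.** *Each of the following conditions implies efficiency.*

*(i) Every episode contains a step $i$ with $\sigma_{i-1}^2(z_i)\ge\int\sigma_{i-1}^2\,d\rho$.*

*(ii) Along a fixed arithmetic progression of indices, the $z_i$ are i.i.d. with a density bounded away from zero.*

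*Proof.* (i) Truncating the power series of $k$ writes the Gram matrix $G_n$ as the sum of two positive semidefinite matrices. One has rank $O(\ell^d)$ and trace at most $n$, and the other has trace at most $\eta_n$. Let $\tilde\sigma_i$ use the first $i$ points with regularization $\lambda_n$. Then
$$\sum_{i\le n}\log\Big(1+\frac{\tilde\sigma_{i-1}^2(z_i)}{\lambda_n}\Big)=\log\det\Big(I+\frac{G_n}{\lambda_n}\Big)\le C\ell^{d+1}.$$
For $n/2\le i\le n$, formula (2) gives $\sigma_n^2\le\sigma_i^2\le2^a\tilde\sigma_i^2$. So at least $n/(4N)$ indices satisfy $\tilde\sigma_{i-1}^2(z_i)\ge2^{-a}\int\sigma_n^2\,d\rho$. It follows that $\int\sigma_n^2\,d\rho\le C\ell^{d+1}t$.

If $[h]_n\le1$, then $|h|\le\sigma_n/\sqrt t$ and $\|h\|_k\le t^{-1/2}$. Lemma 2(b) with $\xi=\rho$ gives $\|h\|_\infty\le C\ell^{(3d+1)/2}$, and (2) gives efficiency.

(ii) By the Chernoff bound and Borel–Cantelli, the empirical measure eventually satisfies the hypothesis of Lemma 2(b). Thus $[h]_n\le1$ implies $\|h\|_\infty\le C\ell^d$. ∎

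For example, the variance-greedy baseline of [1] starts each episode at a point of maximum variance, so it is efficient and prior-blind. The same is true of the main sampling rule of [1] when $N=1$ and no safety term is used.

**Lemma 4.** *For an efficient sampler, eventually $\|S_nw\|_\infty\le n^{-1/4}$.*

*Proof.* The Gaussian martingale tail bound shows that eventually $|\langle w,\omega T_\alpha\rangle_n|\le n^{-1/3}$ for all $|\alpha|<\ell$. Also, eventually $\|w\|_n\le C$. Write $h=S_nw=\omega P+e$ as in Lemma 2(a), and expand $P$ in Chebyshev polynomials. By (1) and (3),
$$[h]_n^2=\langle w,h\rangle_n\le C\ell^dn^{-1/3}\|P\|_\infty+\eta_n\|h\|_k\le C\ell^{d+\kappa}n^{-1/3}[h]_n.$$
Apply (3) once more. ∎

## III. Active Sampling Without Side Information

### A. Lower Bound

By (3) and Lemma 1, an efficient design reproduces the Chebyshev modes with $v_\alpha\ll1/t$ and cannot output those with $v_\alpha\gg1/t$. The surface $v_\alpha=1/t$ has diameter of order $m$ and, near the diagonal, radius of curvature of order $m\log m$. It therefore contains about $(m/\log m)^{(d-1)/2}$ nearly flat patches with distinct normals.

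We place a wave packet across each patch. The sum of the packets is bounded, but their reproduced parts add up at one point.

**Lemma 5.** *Fix $s,\kappa>0$. For each large $n$ there are functions $g_{n,\Theta}$, indexed by $\Theta\in[0,2\pi]^d$ and independent of the design, with*
$$\|g_{n,\Theta}\|_\infty\le C,\qquad \|g_{n,\Theta}\|_{C^s}\le Cm^s.$$
*For uniform $\Theta$, every design with $\max\sigma_n\le\ell^\kappa\sqrt t$ satisfies*
$$\mathbb E_\Theta\|S_ng_{n,\Theta}\|_\infty\ge c\,(m/\log m)^{(d-1)/2}.$$
*In particular, every such design has $\Lambda_n\ge c\,(m/\log m)^{(d-1)/2}$.*

*Proof.* **Step 1: the patches.** Put $\varphi(x)=\log\Gamma(x+1)+x\log(2/\gamma)$ and $F(x)=\sum_i\varphi(x_i)$, so that $F(\alpha)=\log v_\alpha$. We have
$$\varphi'(x)=\log(2x/\gamma)+O(1/x),\qquad 0<\varphi''(x)\le1/x.$$
Let $W=\sqrt{m\log m}$, and define the set of slopes
$$\mathcal P=\{1+j/W:\ j\in\mathbb Z,\ 0\le j\le W/\log m\}^{d-1}.$$
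It has at least $(m/\log m)^{(d-1)/2}$ elements.

For each $p\in\mathcal P$ there is $x^p\in[cm,Cm]^d$ with
$$F(x^p)=\log(1/t),\qquad \nabla F(x^p)=\varphi'(x^p_d)\,(p,1).\tag{5}$$
To find it, let $x_d$ range over $[m/(30d),(1+a)m]$ and define $x_i$ by $\varphi'(x_i)=p_i\varphi'(x_d)$ for $i<d$. Since $0\le(p_i-1)\varphi'(x_d)\le2$, we have $x_d\le x_i\le e^3x_d$. Also $\varphi(bm)\sim b\ell$ for fixed $b>0$. So $F$ is below $\log(1/t)$ at the left endpoint and above it at the right endpoint, and continuity gives (5).

**Step 2: the packets.** Fix an even Schwartz function $\chi\ge0$ with $\chi(0)=1$ whose Fourier transform is nonnegative and supported in $[-1,1]$. Let $\psi_p$ be the $2\pi$-periodization of
$$\chi(\theta_d)\prod_{i<d}\chi\big(W(\theta_i-p_i\theta_d)\big).$$
By Poisson summation, $\psi_p$ is a trigonometric polynomial with nonnegative coefficients. Their sum is $\psi_p(0)\ge1$, and its frequencies $\beta$ satisfy
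$$|\beta_i|\le W\quad(i<d),\qquad |(p,1)\cdot\beta|\le1.$$
For a constant integer $D\ge1$ chosen below, define
$$Y(\theta)=e^{-\mathrm iD\theta_d}\big(1-e^{2\mathrm iD\theta_d}\big)^{d-1}\sum_{p\in\mathcal P}e^{\mathrm i\lfloor x^p\rfloor\cdot\theta}\psi_p(\theta).$$
Expanding the binomial gives terms with frequencies
$$\alpha=\lfloor x^p\rfloor+\beta+(2r-1)De_d,\qquad 0\le r\le d-1.$$
All coordinates of these frequencies lie in $[cm,Cm]$. The coefficients with $r=0$ are nonnegative and have sum $\Sigma=\sum_p\psi_p(0)\ge|\mathcal P|$. The remaining coefficients are real, and their absolute values sum to at most $2^{d-1}\Sigma$.

Apply Taylor's formula to $F$ at $x^p$. By (5), the linear term is $(\log m+O(1))((2r-1)D+O(1))$. The remainder is $O(W^2/m)=O(\log m)$. Hence there is $C_0$, independent of $D$, such that for large $n$
$$tv_\alpha\le m^{C_0-D}\ \text{ if }r=0,\qquad tv_\alpha\ge m^{D-C_0}\ \text{ if }r\ge1.\tag{6}$$
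Fix $D>C_0+4\kappa+2qd$.

**Step 3: $Y$ is bounded.** If $\theta_d\in2\pi\mathbb Z$, then $Y(\theta)=0$. Otherwise write
$$\sum_p\psi_p(\theta)=\sum_{y\in\theta_d+2\pi\mathbb Z}\chi(y)\prod_{i<d}\ \sum_{u\in\theta_i+2\pi\mathbb Z}\ \sum_{0\le j\le W/\log m}\chi\big(Wu-(W+j)y\big).$$
Count the pairs $(u,j)$ for which the last argument lies in a given unit interval. There are at most $2+|y|$ possible values of $u$, and at most $1+1/|y|$ values of $j$ for each. Since $\chi$ decays rapidly, each inner double sum is at most $C(2+|y|)(1+1/|y|)$. Moreover,
$$|1-e^{2\mathrm iDy}|\,(1+1/|y|)\le2+2D.$$
Therefore $|Y(\theta)|\le C\sum_y\chi(y)(2+|y|)^{d-1}\le C$.

**Step 4: averaging.** Define
$$g_{n,\Theta}=\omega B\,\operatorname{Re}\sum_\alpha\hat Y(\alpha)e^{-\mathrm i\alpha\cdot\Theta}T_\alpha.$$
At $z=\cos\theta$, the sum is the average of $Y(\pm\theta_1-\Theta_1,\dots,\pm\theta_d-\Theta_d)$ over all choices of signs. Step 3 and (4) give both norm bounds.

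Linearity of $S_n$ and evenness of the cosine give
$$\mathbb E_\Theta\,\frac{S_ng_{n,\Theta}}{\omega}(\cos\Theta)=\sum_\alpha\hat Y(\alpha)b_\alpha,\qquad b_\alpha=\int\frac{S_n[\omega BT_\alpha]}{\omega}\,T_\alpha\,d\nu.\tag{7}$$

Consider a term with $r=0$. The polynomial $BT_\alpha$ is a combination of the $T_{\alpha'}$ with $|\alpha'-\alpha|_\infty\le2q$, with absolute coefficients summing to at most one. Lemma 1 gives $\|\omega BT_\alpha\|_k\le Cm^{qd}\sqrt{v_\alpha}$. By (3), (6), and $\ell\le m^2$,
$$\Big|b_\alpha-\int BT_\alpha^2\,d\nu\Big|\le Cm^{2\kappa+qd+(C_0-D)/2}=o(1).$$
Since every $\alpha_i>q$, this integral equals the positive constant $b=2^{-d}\int B\,d\nu$.

For a term with $r\ge1$, use $\|S_n[\omega BT_\alpha]\|_k\le t^{-1/2}$. Lemma 1 and (6) give $|b_\alpha|\le C(tv_\alpha)^{-1/2}=o(1)$.

Both estimates are uniform over terms and designs. So the expectation in (7) is at least $(b-o(1))\Sigma\ge c|\mathcal P|$. Since $\omega$ is bounded below on $\mathcal Z$, the lemma follows. ∎

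We now combine these functions into one prior error that defeats a given sampler almost surely.

**Theorem 1.** *Fix $f$, an efficient prior-blind sampler, and $s,\varepsilon>0$. There is a deterministic $p_0$ with $\|f-p_0\|_{C^s}\le\varepsilon$ such that, almost surely, for $n=\lceil\exp(2^j)\rceil$ and all large $j$,*
$$\|\mu_n-f\|_\infty\ge\frac{(\log n)^{(d-1)/2-s}}{(\log\log n)^{d+6}}.$$
*If $s<(d-1)/2$, then $\limsup_n\|\mu_n-f\|_\infty=\infty$ almost surely.*

*Proof.* Since the sampler is prior-blind, one realization of the data serves for all priors. Let $n_j=\lceil\exp(2^j)\rceil$, with corresponding $\ell_j$ and $m_j$, and set $R_j=\lceil\ell_j^\kappa\rceil$. Draw $\Theta_{j,r}$ uniformly from $[0,2\pi]^d$ and $\zeta_{j,r}$ uniformly from $[-1,1]$, independently of each other and of the data. For a large constant $j_0$, put
$$g=\varepsilon'\sum_{j\ge j_0}j^{-3}m_j^{-s}\sum_{r=1}^{R_j}\frac{\zeta_{j,r}}r\,g_{n_j,\Theta_{j,r}}.$$
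Since $\sum_{r\le R_j}1/r\le Cj$, a small $\varepsilon'>0$ ensures $\|g\|_{C^s}\le\varepsilon$ for every draw.

Condition on data that satisfy the efficiency bound for all large $n$. For fixed large $j$, the variables
$$X_r=\|(S_{n_j}-I)g_{n_j,\Theta_{j,r}}\|_\infty$$
are i.i.d. By (3) they are at most $C\ell_j^\kappa$. By Lemma 5 their mean is at least $(j+1)u_j$, where
$$u_j=\frac{c}{j+1}\Big(\frac{m_j}{\log m_j}\Big)^{(d-1)/2}\longrightarrow\infty.$$
In particular $X_r\le R_ju_j$, and so
$$\sum_{r\le R_j}\Pr(X_r\ge ru_j)=\mathbb E\lfloor X_1/u_j\rfloor\ge j.$$
With probability at least $1-e^{-j}$, some $r$ therefore has $X_r/r\ge u_j$.

Take the first such $r$ and condition on everything except $\zeta_{j,r}$. The error $\mu_{n_j}-f=(S_{n_j}-I)g+S_{n_j}w$ is affine in $\zeta_{j,r}$, with a slope of uniform norm at least $A_j=\varepsilon'j^{-3}m_j^{-s}u_j$. The values of $\zeta_{j,r}$ for which the error has norm below $A_j/j^2$ form a set of diameter at most $2/j^2$.

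Thus the error is at least $A_j/j^2$, except with probability at most $e^{-j}+j^{-2}$. By Borel–Cantelli, this holds almost surely for all large $j$. By Fubini's theorem, almost every draw of $g$ has this property for almost every data sequence. Fix such a draw, place it in the first output coordinate, and set $p_0=f-g$. Since $j\asymp\log\ell_j$, the quantity $A_j/j^2$ exceeds the stated bound for large $j$. ∎

The theorem applies to $f\equiv0$, which satisfies the RKHS assumption of [1]. By Lemma 3, that assumption and the above-average condition therefore do not imply consistency on a cube.

### B. Sharpness

Let $\xi$ be the probability measure proportional to $\omega^{-2}\nu$. Let $S_\xi$ be the operator defined by (1) with $\langle\cdot,\cdot\rangle_n$ replaced by the inner product of $L^2(\xi)$.

**Lemma 6.** *The norm of $S_\xi$ on $L^\infty$ is at most $Cm^{(d-1)/2}$.*

*Proof.* In one variable, let $\tilde H=H/\omega$, which has kernel $e^{2\gamma xx'}$. Its integral operator on $L^2(\nu)$ is compact, positive, injective, and preserves parity. List its orthonormal eigenfunctions as $\phi_0,\phi_2,\dots$ (even) and $\phi_1,\phi_3,\dots$ (odd), with eigenvalues $\tau_j$ nonincreasing in each list. Let $c_j$ be $T_j$ normalized in $L^2(\nu)$.

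Within each parity class, the $\tau_j$ are the min-max values of $\|u\|_2^2/\|u\|_{\tilde H}^2$. By Lemma 1, this ratio is at least $c/\sum_{i\le j}v_i$ on the span of the $c_i$ with $i\le j$. It is at most $C\sum_{i\ge j}1/v_i$ on functions orthogonal to the $c_i$ with $i<j$. Since $v_{j+1}/v_j\to\infty$, we get $\tau_j\asymp1/v_j$. In particular, the whole sequence $\tau_j$ decreases from some index on.

We have $\|\phi_j\|_{\tilde H}=\tau_j^{-1/2}$ and $|\langle u,\phi_j\rangle|\le\sqrt{\tau_j}\|u\|_{\tilde H}$. Both parts of Lemma 1 then give
$$|\langle\phi_j,c_i\rangle|\le C\min(v_i/v_j,\,v_j/v_i)^{1/2}.$$
By parity, this coefficient vanishes unless $i-j$ is even. Hence $\sum_{i\ne j}|\langle\phi_j,c_i\rangle|\le C/(j+1)$. Choosing the sign of $\phi_j$ and using its normalization, we obtain
$$\|\phi_j-c_j\|_\infty\le C/(j+1).$$

Let $U$ be the unitary map $c_j\mapsto\phi_j$. The last bounds are square summable, so $U-I$ is bounded from $L^2$ to $L^\infty$. So is $U^*-I=-(U-I)U^*$. Thus $U$ and $U^*$ are bounded on $L^\infty$. Acting on one variable at a time, so are $\mathbf U=U^{\otimes d}$ and $\mathbf U^*$.

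In $d$ variables, the choice of $\xi$ gives $S_\xi g=\omega\,\mathbf UM\mathbf U^*(g/\omega)$. Here $M$ multiplies $T_\alpha$ by
$$M_\alpha=\frac{\tau_\alpha}{\tau_\alpha+t\int\omega^{-2}d\nu},\qquad \tau_\alpha=\prod_i\tau_{\alpha_i}.$$
Extend $M_\alpha$ to $\mathbb Z^d$, evenly in each coordinate. It remains to bound the $L^1$ norm of $\sum_\alpha M_\alpha e^{\mathrm i\alpha\cdot\theta}$.

The coefficients with $|\alpha|_\infty>(2+a)m$ have sum $o(1)$. Set them to zero and call the resulting kernel $\mathcal K$. Its coefficients lie in $[0,1]$ and have variation at most $C$ along each coordinate line. Only $O(m^{d-1})$ lines in each direction carry nonzero coefficients. Parseval's identity therefore gives, for all $i\le d$ and $j\ge0$,
$$\int|e^{\mathrm i2^j\theta_i}-1|^2|\mathcal K|^2\,d\theta\le C\sum_\alpha|M_{\alpha+2^je_i}-M_\alpha|\le C2^jm^{d-1}.$$
At each point of the shell $\pi2^{-j-1}<|\theta|_\infty\le\pi2^{-j}$, some $i$ has $|e^{\mathrm i2^j\theta_i}-1|\ge1$. By Cauchy–Schwarz, the integral of $|\mathcal K|$ over this shell is at most $C2^{-j(d-1)/2}m^{(d-1)/2}$. These bounds are summable because $d\ge2$. ∎

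**Theorem 2.** *Let $N=1$ and draw the $z_i$ independently from $\xi$. This sampler is efficient and prior-blind, and eventually $\Lambda_n\le Cm^{(d-1)/2}$. For every $s>0$ and every prior error $g\in C^s$, eventually*
$$\|\mu_n-f\|_\infty\le C\|g\|_{C^s}\,m^{(d-1)/2-s}+n^{-1/4}.$$

*Proof.* Efficiency follows from Lemma 3(ii). Define $u_z\in H$ by
$$\int u_zh\,d\xi+t\langle u_z,h\rangle_k=h(z)\qquad(h\in H).$$
Then $S_\xi v(z)=\int u_zv\,d\xi$, so Lemma 6 gives $\int|u_z|\,d\xi\le Cm^{(d-1)/2}$. Taking $h=u_z$ and applying Lemma 2(b) gives $\|u_z\|_\infty\le C\ell^{2d}$ and $\sqrt t\|u_z\|_k\le C\ell^d$.

Let $\|v\|_\infty\le1$, put $h=S_nv$, and let $\xi_n$ be the empirical measure. Testing (1) against $u_z$ yields
$$h(z)=\int u_zv\,d\xi_n+\int u_zh\,d(\xi-\xi_n).$$
By (3) and Lemma 2(a), the functions $|u_z|$ and $u_zh$ have uniform norms and Lipschitz constants at most $\ell^C$.

Partition $\mathcal Z$ into $\lceil n^{1/(4d)}\rceil^d$ congruent cubes. By Hoeffding's inequality, eventually $\xi_n$ and $\xi$ differ by at most $n^{-2/5}$ on each cube. Their integrals of these two functions thus differ by $o(1)$, uniformly in $z$ and $v$. Hence $|h(z)|\le\int|u_z|\,d\xi+o(1)$, which bounds $\Lambda_n$.

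Finally, for any $h\in H$, (3) gives
$$\|g-S_ng\|_\infty\le(1+\Lambda_n)\|g-h\|_\infty+\ell^\kappa\sqrt t\|h\|_k.$$
Lemmas 2(c) and 4 complete the proof. ∎

## IV. Active Sampling Using Side Information

Lemma 5 applies to every efficient design, so using the prior cannot make the Lebesgue constant small. It can, however, produce a design suited to the one prior error that is present. We follow [1] in maximizing discrepancy along a planned trajectory. Our discrepancy compares the GP with local averages of the data, whereas that of [1] compares two successive GP fits.

Fix an integer $J\ge2$. Group the episodes into rounds of $J$ episodes, so that a round has $L=JN$ samples. A *plan* $\pi=(x_1,u_1,\dots,u_N)$ consists of an initial state and $N$ inputs. After $i$ rounds, the sampler does the following.

1. **Explore.** Run one episode with a uniformly random plan.
2. **Average.** Partition $\mathcal Z$ into $\lceil i^{1/(4d)}\rceil^d$ congruent cubes. On each cube, let $\hat f_i-p_0$ be the average of $y-p_0(z)$ over those first transitions of the previous $i$ exploration episodes that lie in the cube. Use zero if there are none.
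3. **Steer.** Run $J-1$ episodes with a plan $\pi_i$ that maximizes, to within $1/i$,
$$\hat{\mathbb E}_\pi\sum_{l=1}^N\big|\hat f_i(z_l)-\mu_{Li}(z_l)\big|^2.$$
The expectation is over trajectories simulated with dynamics $\hat f_i$ and noise level $\varsigma$.

In the first round, $\pi_0$ is arbitrary. The rule does not use $s$.

### A. Consistency Guarantee

We compare the error with that of the best regularized uniform approximation,
$$E_n=\inf_{h\in H}\big(\|g-h\|_\infty^2+t\|h\|_k^2\big)^{1/2}.$$
Lemma 2(c) gives $E_n\le C\|g\|_{C^s}m^{-s}$.

**Theorem 3.** *The sampler above is efficient. There is a constant $C_*$, depending only on $a$, $N$, and $J$, such that for every $s>0$ and every prior error $g\in C^s$, eventually*
$$\|\mu_n-f\|_\infty\le C_*E_n+n^{-c}=O\Big(\Big(\frac{\log\log n}{\log n}\Big)^s\Big).$$
*If $a=0$, any $C_*>\sqrt{NJ/(J-1)}$ is admissible.*

*Proof.* Efficiency follows from Lemma 3(ii). Fix $\epsilon\in(0,1)$, let $n=LI$, and write $E=E_n\le\|g\|_\infty$. Round indices $i,j$ range over $[\epsilon I,I]$. The notation $\tilde O$ hides powers of $\log I$ and constants depending on $g$ and $\epsilon$. All estimates hold eventually, uniformly in $i$ and $j$.

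Define
$$Q_i(h)=\sum_{l\le Li}|g-h|^2(z_l)+\lambda_{Li}\|h\|_k^2.$$
Its minimizer is $h_i=S_{Li}g$. Put $V_i=Q_i(h_i)$ and $r_i=g-h_i$. By (3), $\|r_i\|_\infty=\tilde O(1)$. Let $\mathcal B_i$ be the points of round $i+1$, with multiplicity, and let $\delta_i=\lambda_{Li}-\lambda_{L(i+1)}\ge0$. Then
$$\Delta_i(h):=Q_{i+1}(h)-Q_i(h)=\sum_{z\in\mathcal B_i}|g-h|^2(z)-\delta_i\|h\|_k^2.$$

We have $V_I\le nE^2$ and $Q_j\le\epsilon^{-a}Q_I$. Thus $t\|h_j\|_k^2\le\epsilon^{-a}E^2$. Also $\delta_i\le Ct$, and $0\le\delta_j-\delta_i\le Ct(i-j)/I$ for $j\le i$. So there is $A=A(a,L,\epsilon)$, equal to zero when $a=0$, such that
$$\delta_i\|h_j\|_k^2\le AE^2,\qquad (\delta_j-\delta_i)\|h_j\|_k^2\le AE^2\,\frac{i-j}I\qquad(j\le i).\tag{8}$$

**Step 1: the fit changes slowly.** Let $e=h_{i+1}-h_i$. Subtracting the two normal equations and testing against $e$ gives
$$L(i+1)\,[e]_{L(i+1)}^2=\sum_{z\in\mathcal B_i}r_i(z)\cdot e(z)+\delta_i\langle h_i,e\rangle_k.$$
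By (3) and the bounds above, the right side is at most $\tilde O(1)\,[e]_{L(i+1)}$. Consequently,
$$\|h_{i+1}-h_i\|_\infty+\sqrt t\,\|h_{i+1}-h_i\|_k=\tilde O(1/I).\tag{9}$$
The same argument applies to a partial round.

**Step 2: the plan is nearly optimal.** Let $P_\pi\phi$ be the expected sum of $\phi$ along a true trajectory with plan $\pi$. Let $\bar P\phi$ be the same quantity for an exploration episode, and put
$$R(\phi)=\bar P\phi+(J-1)\sup_\pi P_\pi\phi.$$
The functional $R$ is $L$-Lipschitz in the uniform norm. Since the first point of an episode is arbitrary, $R(\phi)\ge(J-1)\|\phi\|_\infty$ for $\phi\ge0$.

Each averaging cube eventually contains at least $ci^{3/4}$ points. Hölder continuity of $g$ and Gaussian concentration give $\|\hat f_i-f\|_\infty\le I^{-c}$. By Lemma 4, it follows that $\|\hat f_i-\mu_{Li}-r_i\|_\infty\le I^{-c}$. Coupling the Gaussian transitions step by step shows that, for any plan, the simulated and true trajectories are within total variation $N\|\hat f_i-f\|_\infty/\varsigma$.

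Given the first $i$ rounds, the conditional mean of $\sum_{\mathcal B_i}|r_i|^2$ is therefore at least $R(|r_i|^2)-I^{-c}$. For $j\le i$, the conditional mean of $\sum_{\mathcal B_i}|r_j|^2$ is at most $R(|r_j|^2)$.

Apply Azuma's inequality with these functions truncated at $I^{1/8}$, a truncation that is eventually inactive. A deviation of $I^{3/4}$ has probability at most $2e^{-cI^{1/4}}$. A union bound over $j$ and Borel–Cantelli give
$$\sum_{i=j}^{I-1}\sum_{\mathcal B_i}|r_i|^2\ge\sum_{i=j}^{I-1}R(|r_i|^2)-I^{1-c},\qquad \sum_{i=j}^{I-1}\sum_{\mathcal B_i}|r_j|^2\le(I-j)R(|r_j|^2)+I^{1-c}.\tag{10}$$

**Step 3: two bounds on the growth of $V_i$.** Define
$$\Phi_i=R(|r_i|^2)-\delta_i\|h_i\|_k^2-AE^2\,i/I.$$
By (8) and (9), $|\Phi_{i+1}-\Phi_i|\le\vartheta$ for some positive $\vartheta=\tilde O(1/I)$.

Optimality of $h_i$ and (9) give
$$V_{i+1}-V_i\ge\Delta_i(h_{i+1})=\Delta_i(h_i)+\tilde O(1/I).$$
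Optimality of $h_I$ gives $V_I-V_j\le\sum_{i=j}^{I-1}\Delta_i(h_j)$. Combining these with (8) and (10), we obtain
$$\sum_{i=j}^{I-1}\Big(\Phi_i+\frac{AE^2i}I\Big)-I^{1-c}\ \le\ V_I-V_j\ \le\ \sum_{i=j}^{I-1}\Big(\Phi_j+\frac{AE^2i}I\Big)+I^{1-c}.$$
The left inequality at $j=\lceil\epsilon I\rceil$, together with $V_I\le LIE^2$, yields
$$\min_i\Phi_i\le\frac{LE^2}{1-\epsilon}+O(I^{-c}).\tag{11}$$
Comparing the two sides yields, for every $j$,
$$\sum_{i=j}^{I-1}(\Phi_i-\Phi_j)\le2I^{1-c}.\tag{12}$$

**Step 4: from the best round to the last.** Let $j$ minimize $\Phi_j$, and put $D=\Phi_I-\Phi_j$. Every term of (12) is nonnegative. Since $\Phi$ changes by at most $\vartheta$ per round, the last $\lfloor D/(2\vartheta)\rfloor$ terms exist and are each at least $D/2$. Hence $D\le2\vartheta$ or $D^2\le16\vartheta I^{1-c}$. In both cases $D=\tilde O(I^{-c/2})$.

Using (8) and (11), and decreasing $c$, we conclude that
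$$(J-1)\|r_I\|_\infty^2\le R(|r_I|^2)\le\Phi_I+2AE^2\le\Big(\frac{JN}{1-\epsilon}+2A\Big)E^2+I^{-c}.$$
Lemma 4 accounts for the noise. For $LI<n<L(I+1)$, use the partial-round form of (9) and $E_{LI}\le(1+C/n)E_n$. Take $\epsilon=1/2$ in general. When $a=0$ we have $A=0$, and $\epsilon$ may be arbitrarily small. ∎

For $N=1$ and constant regularization, the factor $C_*$ can thus be made arbitrarily close to one, although the Lebesgue constant of the same design diverges.

### B. Optimality

**Theorem 4.** *For every $s>0$ there is a prior error $g\in C^s$ such that, under every sampler, eventually*
$$\|\mu_n-f\|_\infty\ge c\,m^{-s}(\log m)^{-2}.$$

*Proof.* Let $g=\omega B\sum_{j\ge1}j^{-2}2^{-js}T_{2^je_1}$, which lies in $C^s$ by (4). Choose $j$ with $(3+a)m\le2^j<2(3+a)m$, and put $\alpha=2^je_1$. Since $B$ has fixed degree, for large $n$
$$\int\frac g\omega\,T_\alpha\,d\nu=\tfrac12\,j^{-2}2^{-js}\int B\,d\nu.$$
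For any design, eventually $\|\mu_n-p_0\|_k\le\|g+w\|_n/\sqrt t\le C/\sqrt t$. By Lemma 1, the corresponding integral of $\mu_n-p_0$ has modulus at most $C(tv_\alpha)^{-1/2}\le n^{-1+o(1)}$. The difference of the two integrals is at most $C\|\mu_n-f\|_\infty$. ∎

## V. Conclusion

For the RBF posterior mean on a cube, efficient sampling that ignores the prior costs $(d-1)/2$ derivatives of the prior error, and discrepancy-guided sampling recovers all of them. The variance condition of [1] therefore cannot guarantee consistency below this threshold. Their proposal to use the prior during sampling is necessary there for any efficient sampler that is to be consistent for all such priors.

The results are asymptotic and concern the posterior mean with a fixed kernel and constant or power-law regularization. Other estimators, including the local averages of Section IV, converge faster on Hölder classes. We have not settled the endpoint $s=(d-1)/2$, the case of inefficient prior-blind samplers, or the behavior of the exact acquisition function of [1] when $N\ge2$.
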